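# Greedy Matches the Optimal Average Regret with O(q) Points under Log-Concave Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Average regret measures the utility that users lose when they are shown only a subset of a set $S$ of $d$-dimensional objects. Storandt and Funke proposed to order $S$ greedily, so that every prefix can serve as such a subset, but their regret guarantee becomes unbounded as the optimal regret tends to zero. We prove a guarantee without this defect. Suppose that utilities are linear and that preferences follow a log-concave distribution, such as the uniform distribution of the original model. Then, for every $q$, the first $Cq$ points of the greedy order have no more average regret than the best $q$ points of $S$. Here $C$ is a very large absolute constant. It does not depend on the dimension, the data or the regret level. For uniform preferences, an order with such a guarantee can be computed in randomized polynomial time, even if $d$ is part of the input. In contrast, reverse greedy can need $\Omega(d/\log d)$ times as many points as the optimum. Without extra points, there are instances on which every order loses a factor $\Omega(d/\log d)$ in regret.

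## Introduction

A shop with a large catalogue has to decide which products to list first. It knows neither how a visitor weights the product attributes nor how far the visitor will scroll. It therefore needs one order in which every prefix represents the catalogue well.

Storandt and Funke (2019) formalized this task through *average regret*. A user with preference vector $\alpha$ assigns utility $\alpha^Ts$ to a point $s\in S\subset\mathbb R^d_+$. For $\alpha$ uniform on the simplex $\Omega=\{\alpha\ge0:\sum_i\alpha_i=1\}$, the average regret of $A\subseteq S$ is

$$r_{avg}(A)=1-\frac{\mathbb E\max_{s\in A}\alpha^Ts}{\mathbb E\max_{s\in S}\alpha^Ts}.$$

Their greedy algorithm repeatedly appends the point that lowers the regret most. By submodularity, every prefix attains a $1-1/e$ fraction of the optimal value of $1-r_{avg}$. This does not even exclude a regret of $0.36$ when the optimum is zero. Yet their experiments report regrets below $10^{-5}$ with 16 points. In this paper we compare the greedy order with the optimum at every level of regret, however small.

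### Related Work

For monotone submodular maximization, $t$ greedy rounds attain a $1-e^{-t/q}$ fraction of the best value of $q$ elements (Nemhauser, Wolsey, and Fisher 1978). Hence $q\ln(1/\xi)$ rounds come within an additive $\xi$ of the optimal regret. A logarithmic factor is unavoidable for greedy on general coverage functions (Johnson 1974). Zeighami and Wong (2018) and Storandt and Funke (2019) also analyze *reverse greedy*, which repeatedly deletes the least useful point. Their bounds depend on the steepness of the instance.

The kind of guarantee we prove is called *size-competitive* by Chrobak et al. (2008). For incremental medians they show that ratio 4 is possible with unlimited computation, and they obtain a logarithmic ratio in polynomial time.

Quantization with squared Euclidean error is a special case of our setting. Greedy quantization is known to have the optimal convergence rate, with constants that depend on the dimension and the distribution (Luschgy and Pagès 2015; El Nmeir, Luschgy, and Pagès 2020). Hsu and Telgarsky (2016) give bicriteria bounds for greedy clustering started from an approximate solution, and suggest that the need for this initialization may be an artifact of the analysis.

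Our geometric input is the theorem of Prékopa (1973). Caplin and Nalebuff (1991) applied this type of theorem to the market shares of products under linear utilities.

### Contribution

Our main result is that, for linear utilities and any log-concave preference distribution, the greedy prefixes $G_t$ satisfy

$$r_{avg}(G_{Cq})\le\min_{|O|=q}r_{avg}(O)\qquad\text{for all }q,$$

where $C$ is an absolute constant (Corollary 9). Thus the logarithm in the classical analysis disappears, with no change to the algorithm and no loss in regret. We have not optimized $C$, and the proof only gives $C<2^{200}$.

The proof tolerates approximate comparisons between candidates. For uniform preferences this gives a randomized algorithm whose running time is polynomial in $d$ and the input length (Theorem 10). The exact volume computation of Storandt and Funke has a bound of $O(|S|^{d^2/4})$ per evaluation.

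We derive constant-factor size guarantees for greedy quantization of log-concave distributions and for greedy mean width approximation of convex bodies. Finally, we show that the dimension-free guarantee fails without extra points, for reverse greedy, and for general distributions.

## Preliminaries

### Basic Setting and Properties

A probability measure is *log-concave* if it has a log-concave density on some affine subspace. We fix such a measure $\mu$ of users, and integrals are taken with respect to $\mu$ unless stated otherwise. We write $\mu_W$ for $\mu$ conditioned on $W$. If $W$ is convex, then $\mu_W$ is log-concave.

We regard a point $s$ as an *affine* function $s(\alpha)$, which includes the case $s(\alpha)=\alpha^Ts$. Points that agree on the support of $\mu$ are identified, so ties have measure zero. For a finite nonempty set $A$, let $f_A=\max_{s\in A}s$. With $x_+=\max(x,0)$, define

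$$R(A)=\int(f_S-f_A),\qquad \Delta(s\mid A)=\int(s-f_A)_+ .$$

The regret $R$ equals $r_{avg}$ up to a fixed normalization. The *gain* $\Delta(s\mid A)=R(A)-R(A+s)$ can only decrease as $A$ grows.

**Definition 1 (Cell and Margin)** *The cell of $o\in A$ is the convex set $V_A(o)=\{o>f_{A-o}\}$. On this cell, the margin is $w_A=o-f_{A-o}$. If $|A|=1$, the cell is the whole space and $w_A=\infty$.*

The margin is concave on each cell. For $|A|\ge2$, its integral over $V_A(o)$ is $\Delta(o\mid A-o)$.

### Greedy Sequences

**Definition 2 ($\kappa$-greedy)** *Let $\kappa\ge1$. A sequence $a_1,a_2,\ldots$ in $S$ with prefixes $G_t=\{a_1,\dots,a_t\}$ is $\kappa$-greedy if*

$$\Delta(s\mid G_{t-1}+a_t)\le\kappa\,\Delta(a_t\mid G_{t-1}+s)\qquad\text{for all }t\ge2,\ s\in S.$$

The first point is arbitrary. Adding two points in either order shows that

$$\Delta(s\mid G)-\Delta(s\mid G+a)=\Delta(a\mid G)-\Delta(a\mid G+s)\ge0. \tag{1}$$

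So the greedy algorithm, with any tie-breaking, produces a 1-greedy sequence. By (1), every $\kappa$-greedy sequence also satisfies

$$\Delta(s\mid G_{t-1})\le\kappa\,\Delta(a_t\mid G_{t-1})\qquad\text{for all }s\in S. \tag{2}$$

## Log-Concavity and Cells

In this section we study how one point can interact with the cells of other points. None of the estimates depends on the dimension.

### Concave Functions

Estimates of the following kind are standard (see, e.g., Lovász and Vempala 2007). We include a proof for completeness.

**Lemma 3** *Let $\nu$ be a log-concave probability measure, $u$ an integrable concave function on its support, and $Y$ a measurable set.*

*(a) If $u\ge0$ and $\mathbb Eu>0$, then $\nu(u\le x)\le x/\mathbb Eu$ for all $x>0$.*

*(b) If $u\ge0$, then $\int_Yu\,d\nu\ge\frac12\nu(Y)^2\,\mathbb Eu$.*

*(c) For $u$ of any sign, $\int_Yu_+\,d\nu\le8\sqrt{\nu(Y)}\;\mathbb E|u|$.*

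*Proof.* Prékopa's theorem states that $\nu((1-\theta)X+\theta X')\ge\nu(X)^{1-\theta}\nu(X')^\theta$ for convex $X,X'$ and $0<\theta<1$. Hence $F(x)=\nu(u\ge x)$ is log-concave.

(a) Since $F(0)=1$, we have $F(jx)\le F(x)^j$ for integers $j\ge 0$. If $\nu(u<x)>0$, this gives $\mathbb Eu\le x\sum_{j\ge0}F(x)^j=x/\nu(u<x)$. Take a limit from above in $x$.

(b) By (a), $\int_Yu\,d\nu\ge\int_0^\infty(\nu(Y)-x/\mathbb Eu)_+\,dx$, which is the claimed value.

(c) Let $m=\mathbb E|u|>0$. Markov's inequality gives $F(-4m)\ge3/4$, and $F(x)\le m/x$ for $x>0$. By log-concavity, $F(4m+y)\le\frac14e^{-y/(8m)}$ for $y\ge0$. Therefore

$$\mathbb Eu_+^2=\int_0^\infty2xF(x)\,dx\le8m^2+48m^2\le64m^2 .$$

Now apply the Cauchy–Schwarz inequality. ∎

### One Point against Many Cells

The *excess* of a finite family of nonnegative numbers is its sum minus its largest member. The excess cannot grow when members are decreased or deleted. A family with excess $\beta$ can be split into two parts with sum at least $\beta/2$ each, by always adding the next member to the lighter part.

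The first lemma says that, within a convex set, a point can closely follow the envelope $f_B$ on essentially only one cell.

**Lemma 4** *Let $\nu=\mu_W$ for a convex set $W$ of positive measure, and let $0<\varepsilon<1$. Suppose that a point $a$ satisfies $|a-f_B|\le\varepsilon w_B$ on a set $X$. Then $\nu(X\setminus V_B(o))\le6\sqrt\varepsilon$ for some $o\in B$.*

*Proof.* We must bound the excess $\beta$ of the numbers $\nu(X\cap V_B(o))$. Assume $\beta>0$. Split $B$ into $B_1,B_2$ such that the part $X_i$ of $X$ lying in the cells of the points of $B_i$ has measure at least $\beta/2$. Name the parts so that a median of $w_B$ on $X_1$ is at most a median $h>0$ of $w_B$ on $X_2$.

Consider the concave function $v=a-f_{B_1}+\varepsilon h$. On $X_1\cap\{w_B\le h\}$ we have $0\le v\le2\varepsilon h$. On $X_2\cap\{w_B\ge h\}$ we have $f_B-f_{B_1}\ge w_B$, and so $v\ge h$. Both sets have measure at least $\beta/4$, also after conditioning on the convex set $\{v\ge0\}$. Lemma 3(a) for the conditioned measure gives

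$$\frac\beta4\le\frac{2\varepsilon h}{h\beta/4},$$

that is, $\beta^2\le32\varepsilon$. ∎

The second lemma says that a point of small gain can take much margin from at most one cell.

**Lemma 5** *Let $B\subseteq A$ with $|B|\ge2$, and let $b$ be a point with $\Delta(b\mid A)=m$. For $o\in B$, put $D_o=V_A(o)\cap\{b>o\}$. Then the numbers $\int_{D_o}w_B$ have excess at most $54m$.*

*Proof.* Assume that the excess $\beta$ is positive, so that $m>0$. Split $B$ into $B_1,B_2$, each carrying a sum of at least $\beta/2$. The set

$$T=\{(\alpha,y):f_A(\alpha)\le y\le b(\alpha)\}$$

is convex and has measure $m$ under the product of $\mu$ and Lebesgue measure. Let $\nu$ be the normalized restriction of this product to $T$. It is log-concave.

The functions $\varphi_i=y-f_{B_i}(\alpha)$ are concave and nonnegative on $T$. Name the parts so that $\mathbb E\varphi_2\le\mathbb E\varphi_1$. By Lemma 3(a), both functions exceed a third of their means with probability at least $1/3$. Hence $\mathbb E[\varphi_1\varphi_2]\ge\mathbb E\varphi_1\,\mathbb E\varphi_2/27$.

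The probability measure $\varphi_2\,d\nu/\mathbb E\varphi_2$ is also log-concave, and under it $\varphi_1$ has mean at least $\mathbb E\varphi_1/27$. Lemma 3(a) now gives, for every $x>0$,

$$\int_{\{\varphi_1\le x\}}\varphi_2\,d\nu\le27x\,\frac{\mathbb E\varphi_2}{\mathbb E\varphi_1}\le27x .$$

Let $o\in B_1$ and $\alpha\in D_o$. All pairs $(\alpha,y)$ with $o(\alpha)\le y\le\min(o(\alpha)+x,b(\alpha))$ lie in $T$ and satisfy $\varphi_1\le x$ and $\varphi_2\ge w_B(\alpha)$. Thus

$$\sum_{o\in B_1}\int_{D_o}w_B\,\min(x,b-o)\le27mx .$$

Divide by $x$ and let $x\to0$. Monotone convergence gives $\beta/2\le27m$. ∎

### Cells Rarely Shrink

Fix a set $O$ of $q$ points, which will later be the competitor of greedy. For the analysis, we prune it by reverse greedy. Start with $O_q=O$. For $j=q,\dots,2$, let $o_j\in O_j$ minimize $\Delta(o\mid O_j-o)$, let $m_j$ be the minimum, and put $O_{j-1}=O_j-o_j$. Call the last remaining point $o_1$. Since gains decrease as sets grow, $m_2\ge m_3\ge\dots\ge m_q$.

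For $k\in\mathbb Z$, let

$$B_k=\{o_1\}\cup\{o_j:j\ge2,\ m_j\ge2^k\}.$$

Write $V_k(o)$ and $w_k$ for the cells and the margin of $B_k$. Each $B_k$ is one of the sets $O_j$. As $k$ decreases, $B_k$ grows and its cells shrink. The pruning rule ensures that

$$\int_{V_k(o)}w_k\ge2^k\qquad\text{for all }o\in B_k. \tag{3}$$

**Definition 6 (Shrink Event)** *Let $0<\gamma<1$. A $\gamma$-shrink event is a triple $(o,k,l)$ with $k>l$, $o\in B_k$ and $\mu(V_k(o)\setminus V_l(o))\ge\gamma\,\mu(V_k(o))$. It starts at $k$, and its interval is $\{l,\dots,k-1\}$.*

A new point may take users from all existing cells. Nevertheless, an average cell shrinks only a bounded number of times.

**Lemma 7** *Consider a family of $\gamma$-shrink events in which events of the same point have disjoint intervals. The family has at most $506\,q/\gamma^2$ members.*

*Proof.* An event with $|B_k|=1$ belongs to $o_1$, and its interval contains the largest $k^*$ with $|B_{k^*}|\ge2$. There is at most one such event, and we set it aside.

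For $o\in O_{i-1}$, let $D_{o,i}=V_{O_{i-1}}(o)\cap\{o_i>o\}$ be the set of users that $o_i$ takes from $o$. Call an event $e=(o,k,l)$ *active at $i$* if $2^l\le m_i<2^k$. Up to a null set, $V_k(o)\setminus V_l(o)$ is the disjoint union of the sets $D_{o,i}$ over these $i$. For each such $i$, define

$$p(e,i)=\frac{\mu\big(D_{o,i}\cap\{w_k>\gamma2^{k-1}/\mu(V_k(o))\}\big)}{\mu(V_k(o))}.$$

By (3) and Lemma 3(a), the condition on $w_k$ excludes at most a $\gamma/2$ fraction of $V_k(o)$. Hence

$$\sum_ip(e,i)\ge\gamma/2\qquad\text{for every event }e. \tag{4}$$

We now fix $i$ and bound the sum of $p(e,i)$ over the events active at $i$. These events belong to distinct points. If one of them starts at $k$, then $B_k\subseteq O_{i-1}$, and Lemma 5 shows that

$$\text{the numbers }\int_{D_{o,i}}w_k\quad(o\in B_k)\quad\text{have excess at most }54m_i. \tag{5}$$

Among the active events that start at $k$, choose one with the largest value of $p(e,i)$. Call it the *leader* of $k$ and denote its value by $p_k$.

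*Non-leaders.* An active event $e=(o,k,l)$ satisfies $\int_{D_{o,i}}w_k\ge\gamma2^{k-1}p(e,i)$. By (5), the non-leaders that start at $k$ contribute at most $108m_i/(\gamma2^k)$. Summing over all $k$ with $2^k>m_i$ gives at most $216/\gamma$.

*Leaders.* Take the leaders of $k<k'$. Both of their points lie in $B_k$. Let $e$ be either leader and $o$ its point. The set $D_{o,i}$ lies in $V_k(o)$, which lies in the cell of $o$ at the start of $e$. So $D_{o,i}$ fills at least a $p(e,i)$ fraction of $V_k(o)$. Lemma 3(b) and (3) give $\int_{D_{o,i}}w_k\ge p(e,i)^2\,2^{k-1}$. By (5),

$$\min(p_k,p_{k'})\le\theta_k:=\sqrt{108\,m_i/2^k}.$$

Let $k_1<k_2<\cdots$ be the indices with $p_k>\theta_k$. Then $p_{k_1}\le1$ and $p_{k_{j+1}}\le\theta_{k_j}$. All other leaders satisfy $p_k\le\theta_k$. So the leaders contribute at most

$$1+\sum_{k:\,2^k>m_i}\theta_k\le1+\frac{\sqrt{108}}{1-2^{-1/2}}\le37 .$$

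Altogether, $\sum_ep(e,i)\le253/\gamma$ for each of the $q-1$ indices $i$. By (4), there are at most $1+506(q-1)/\gamma^2$ events. ∎

## Regret of the Greedy Permutation

We prove a statement that is stronger than the one announced. Once greedy has run for many more than $q$ rounds, only a small share of its disagreement with any $q$-point set is in favor of that set.

**Theorem 8** *For every $\kappa\ge1$ there is a constant $c_\kappa$, bounded by a polynomial in $\kappa$, with the following property. Let $\mu$ be log-concave, let $a_1,\dots,a_N$ be $\kappa$-greedy in a possibly infinite set $S$ of affine functions, and let $O\subseteq S$ have $q\ge1$ points. Then*

$$\int(f_O-f_{G_N})_+\;\le\;\frac{c_\kappa\,q}{N}\int|f_O-f_{G_N}| .$$

The idea is to compare each greedy round with a pruned version of $O$ whose margins integrate, on every cell, to much more than the current gain. By Lemma 4, a typical round then works inside a single cell. If that cell has small regret, greedy can return to it at a finer scale, and again find small regret, only after the cell has shrunk. Lemma 7 bounds the number of such returns.

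*Proof.* **Step 1: Phases.** We may replace $S$ by $O\cup G_N$, since the sequence remains $\kappa$-greedy. Write $f=f_S$. Now $R(G_N)=\int(f_O-f_{G_N})_+$ and $R(O)=\int(f_{G_N}-f_O)_+$. We may assume $N\ge2$ and $R(G_N)>0$.

For $2\le t\le N$, let $\Lambda_t=\max_{s\in S}\Delta(s\mid G_{t-1})$. This sequence is nonincreasing. With $\Lambda=\Lambda_N$, we have $R(G_N)\le\sum_{o\in O}\Delta(o\mid G_N)\le q\Lambda$. It therefore suffices to show

$$N\le c_\kappa\big(q+R(O)/\Lambda\big). \tag{6}$$

We use the constants

$$\eta=\frac1{2048\kappa^2},\quad\varepsilon=\Big(\frac\eta{12}\Big)^2,\quad\sigma=\frac1{16\kappa^2},\quad\delta=\frac{\eta^2}{64\kappa},\quad\gamma=\frac\eta{(128\kappa)^2},$$

and the least power of two $K=2^J$ with $14(\varepsilon K)^{-1/4}\le\delta$.

*Phase $k$* consists of the rounds $t\ge2$ with $2^{k-1}<\Lambda_t\le2^k$. Later phases have smaller indices, and all sums over $k$ run over the nonempty phases. By (2), the gain $\lambda_t=\Delta(a_t\mid G_{t-1})$ of a round in phase $k$ lies between $2^k/(2\kappa)$ and $2^k$.

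Let $\rho_k$ be the regret of the greedy set just before phase $k$. It equals $R(G_N)$ plus the gains of all rounds in phases $k'\le k$. Let

$$R_k=R(B_{k+J})=R(O)+\sum_{j:\,m_j<K2^k}m_j .$$

Every phase has $2^k\ge\Lambda$. Summing geometric series term by term gives

$$\sum_k\frac{\rho_k}{2^k}\le2q+2N,\qquad\sum_k\frac{R_k}{2^k}\le\frac{2R(O)}\Lambda+2Kq. \tag{7}$$

In Steps 2 to 4 we fix a phase $k$. Write $z=2^k$ and $B=B_{k+J}$, and let $g=f_G$ for the greedy set $G$ just before the phase. For $o\in B$, write $V_o=V_B(o)$ and $r_o=\int_{V_o}(f-o)$. Then

$$\sum_{o\in B}r_o=R_k,\qquad\int(o-g)_+\le z,\qquad\int_{V_o}w_B\ge Kz. \tag{8}$$

**Step 2: Users with a small margin.** Let $U=\{f-\min(g,f_B)>\varepsilon w_B\}$. We claim that

$$\int_U(f-g)\le3R_k+\delta\rho_k. \tag{9}$$

If $|B|=1$, then $U$ is empty. Otherwise fix $o\in B$, consider the concave function $u=o-g$, and let $Y=V_o\cap\{\varepsilon w_B\le2u_+\}$. Put $x=z\sqrt{K/\varepsilon}\,/\mu(V_o)$. By (8), Lemma 3(a) and Markov's inequality,

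$$\mu_{V_o}(Y)\le\mu_{V_o}(w_B\le x)+\mu_{V_o}(u_+\ge\varepsilon x/2)\le\frac3{\sqrt{\varepsilon K}} .$$

Lemma 3(c) and the choice of $K$ give $\int_Yu_+\le\delta\int_{V_o}|u|$.

On $U\cap V_o$ we have $\varepsilon w_B<(f-o)+u_+$. So a user in this set either lies in $Y$ or satisfies $u_+\le f-o$. Since $f-g\le(f-o)+u_+$,

$$\int_{U\cap V_o}(f-g)\le2r_o+\delta\int_{V_o}|u| .$$

Summing over $o$ and using $|u|\le(f-o)+(f-g)$ proves (9).

**Step 3: Mixed rounds.** For a round $t$ of the phase, let $W_t=\{a_t>f_{G_{t-1}}\}$ and $u_t=(a_t-f_{G_{t-1}})_+$. The set $W_t$ is convex, $u_t$ is concave on it, and $\int u_t=\lambda_t$. The improvements telescope, so over the rounds of the phase

$$\sum_tu_t\le f-g\qquad\text{pointwise}. \tag{10}$$

Call round $t$ *mixed* if $\mu_{W_t}(U)\ge\eta/2$. By Lemma 3(b), a mixed round has $\int_Uu_t\ge\eta^2\lambda_t/8\ge\eta^2z/(16\kappa)$. By (9) and (10), the number of mixed rounds in the phase is at most

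$$\frac{48\kappa}{\eta^2}\cdot\frac{R_k}z+\frac14\cdot\frac{\rho_k}z. \tag{11}$$

**Step 4: Aligned rounds.** Suppose that round $t$ is not mixed. On $W_t$, both $a_t$ and $f_B$ lie between $\min(g,f_B)$ and $f$. Hence $|a_t-f_B|\le\varepsilon w_B$ on $W_t\setminus U$. Since $6\sqrt\varepsilon=\eta/2$, Lemma 4 provides $o\in B$ with

$$\mu_{W_t}(V_o)\ge1-\eta. \tag{12}$$

We say that round $t$ is *aligned with $o$*. By Lemma 3(c), at most $8\sqrt\eta\,\lambda_t\le\lambda_t/2$ of its gain lies outside $V_o$. Thus

$$\int_{V_o}u_t\ge\frac z{4\kappa}. \tag{13}$$

By (8), $\int_{V_o}(f-g)\le r_o+z$. So by (10), at most $4\kappa(1+r_o/z)$ rounds of the phase are aligned with $o$.

Call the pair $(o,k)$ *quiet* if some round of phase $k$ is aligned with $o$ and $r_o<\sigma z$. A quiet pair accounts for at most $8\kappa$ rounds. Any other point $o$ accounts for at most $8\kappa r_o/(\sigma z)$ rounds. If $Q_k$ is the number of quiet pairs in phase $k$, the number of aligned rounds in the phase is therefore at most

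$$\frac{8\kappa}\sigma\cdot\frac{R_k}z+8\kappa Q_k. \tag{14}$$

We record two facts about a quiet pair $(o,k)$ and a round $t$ of the phase that is aligned with $o$. First, $u_t\le(f-o)+(o-g)_+$ and $\sigma\le1/(8\kappa)$, so (13) gives

$$\int_{W_t\cap V_o}(o-g)_+\ge\frac z{8\kappa}. \tag{15}$$

Second, $g\le f$ implies $\int_{V_o}|o-g|\le z+r_o\le2z$. By Lemma 3(c) on $V_o$, the left side of (15) is at most $16z\sqrt{\mu(W_t)/\mu(V_o)}$. Hence

$$\mu(W_t)\ge\frac{\mu(V_o)}{(128\kappa)^2}. \tag{16}$$

**Step 5: A cell shrinks between two quiet phases.** Let $(o,k)$ and $(o,k')$ be quiet, with $k>k'$. Put $V=V_{k+J}(o)$, $V'=V_{k'+J}(o)$ and $z'=2^{k'}$. Let $t$ be a round of phase $k$ that is aligned with $o$, and define

$$P=\int_{W_t}(a_t-o)_+ .$$

Since the sequence is $\kappa$-greedy,

$$\Delta(o\mid G_t)\le\kappa\,\Delta(a_t\mid G_{t-1}+o)\le\kappa P .$$

We bound the left side from below in two ways. Phase $k'$ begins after round $t$, so (15) for phase $k'$ gives $\Delta(o\mid G_t)\ge z'/(8\kappa)$. Also $f_{G_t}=a_t$ on $W_t$, so $\Delta(o\mid G_t)\ge\int_{W_t}(o-a_t)_+$. It follows that

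$$P\ge2\sigma z'\qquad\text{and}\qquad\int_{W_t}|a_t-o|\le2\kappa P .$$

Suppose that $\mu_{W_t}(V')\ge1-2\eta$. Lemma 3(c) on $W_t$, applied to the affine function $a_t-o$, then gives

$$\int_{W_t\setminus V'}(a_t-o)_+\le8\sqrt{2\eta}\cdot2\kappa P=P/2 .$$

Consequently

$$\int_{V'}(f-o)\ge\int_{W_t\cap V'}(a_t-o)_+\ge P/2\ge\sigma z' ,$$

which is impossible because $(o,k')$ is quiet. So $\mu_{W_t}(V')<1-2\eta$. Together with (12) and (16), this yields

$$\mu(V\setminus V')\ge\eta\,\mu(W_t)\ge\gamma\,\mu(V).$$

Thus $(o,k+J,k'+J)$ is a $\gamma$-shrink event.

**Step 6: Summation.** For each point $o$, apply Step 5 to consecutive quiet phases of $o$. The resulting events have disjoint intervals, and every quiet pair of $o$ except the first ends one of them. Lemma 7 gives $\sum_kQ_k\le q+506q/\gamma^2$.

Every round $t\ge2$ is mixed or aligned. Summing (11) and (14) over all phases and using (7), we obtain

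$$N-1\le\Big(\frac{48\kappa}{\eta^2}+\frac{8\kappa}\sigma\Big)\Big(\frac{2R(O)}\Lambda+2Kq\Big)+\frac{q+N}2+\frac{8\kappa\cdot507\,q}{\gamma^2}.$$

Moving $N/2$ to the left proves (6). All coefficients are bounded by polynomials in $\kappa$. ∎

For a permutation of a finite set $S$, we put $G_t=S$ when $t>|S|$.

**Corollary 9** *There is an absolute constant $C$ such that, for every log-concave $\mu$, every finite set $S$ of affine utilities and every $1\le q\le|S|$, the greedy permutation satisfies*

$$R(G_{Cq})\le\min_{O\subseteq S,\ |O|=q}R(O).$$

*For $\kappa$-greedy permutations, the same holds with $\lceil2c_\kappa\rceil$ in place of $C$.*

*Proof.* The claim is trivial if the prefix is all of $S$. Otherwise, for $N\ge2c_\kappa q$, Theorem 8 gives

$$R(G_N)-R(O)=2\int(f_O-f_{G_N})_+-\int|f_O-f_{G_N}|\le0 .\qquad∎$$

In particular, suppose that we want a smallest subset whose average regret is at most a given threshold. Under log-concave preferences, running greedy until the threshold is met is a $C$-approximation for this problem.

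## Computation in Arbitrary Dimension

Definition 2 only asks for comparisons up to a constant factor, so rough volume estimates suffice. We use the theorem of Dyer, Frieze, and Kannan (1991). Given a convex body by a membership oracle, an inscribed ball and a circumscribed ball, its volume can be estimated within a factor $1+\xi$ with probability at least $1-\beta$. The running time is polynomial in the dimension, the encoding length of the balls, $1/\xi$ and $\log(1/\beta)$.

**Theorem 10** *Let $\mu$ be uniform on $\Omega$, and let $S\subset\mathbb Q_+^d$ be finite. A randomized algorithm, running in time polynomial in $d$, the input length and $\log(1/\beta)$, outputs a permutation that is 2-greedy with probability at least $1-\beta$. In that event, for all $q$, its prefix of length $\lceil2c_2\rceil q$ has no more average regret than the best $q$ points.*

*Proof.* Each gain $\Delta(s\mid A)$ is $(d-1)!$ times the volume of the rational polytope

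$$\{(\alpha_1,\dots,\alpha_{d-1},y):\alpha\in\Omega,\ a(\alpha)\le y\le s(\alpha)\text{ for all }a\in A\}.$$

Linear programming decides whether this volume is zero. If it is not, linear programming also supplies the two balls.

Choose the first point arbitrarily. Given the current set $G$, compute for all distinct $a,s\notin G$ an estimate $D(s,a)$ of $\Delta(s\mid G+a)$ within a factor $1.1$. There are at most $|S|^3$ estimates over the whole run, so we can make all of them correct with probability at least $1-\beta$. Assume that they are.

Say that $s$ *beats* $a$ if $D(s,a)>\frac32D(a,s)$. This implies $\Delta(s\mid G+a)>\Delta(a\mid G+s)$, and hence $\Delta(s\mid G)>\Delta(a\mid G)$ by (1). So the relation is acyclic, and we can append an unbeaten point $a$. For all $s$, it satisfies

$$\Delta(s\mid G+a)\le\tfrac32\cdot1.1^2\,\Delta(a\mid G+s)\le2\,\Delta(a\mid G+s).$$

If an incorrect estimate leaves no point unbeaten, we append any point. The guarantee follows from Corollary 9. ∎

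## Extension to Other Objectives

Theorem 8 allows infinite candidate sets, so it also covers two classical approximation problems.

**Corollary 11** *With the constant $C$ of Corollary 9, the following statements hold for all $d$ and $q$.*

*(a) Let $X$ be a log-concave random vector in $\mathbb R^d$. Choose centers $x_1,x_2,\ldots$ so that each $x_t$ minimizes $\mathbb E\min_{i\le t}\|X-x_i\|^2$ given its predecessors. Then the first $Cq$ centers have distortion at most that of an optimal set of $q$ centers.*

*(b) In a convex body in $\mathbb R^d$, choose points successively so as to maximize the mean width of their convex hull. Then the hull of the first $Cq$ points has mean width at least that of every inscribed polytope with $q$ vertices.*

*Proof.* For (a), give the center $x$ the affine utility $2\alpha^Tx-\|x\|^2=\|\alpha\|^2-\|\alpha-x\|^2$. For (b), take $\mu$ to be the standard Gaussian measure. Then $\int f_A$ is a fixed positive multiple of the mean width of the convex hull of $A$. In both cases, argue as in Corollary 9. ∎

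The guarantee is also stable under bounded changes of the density.

**Corollary 12** *Let the measure $\mu'$ have a density between $1$ and $\kappa$ with respect to a log-concave $\mu$. If greedy is run for $\mu'$, then after $N\ge(1+\kappa)c_\kappa q$ rounds its $\mu'$-regret is at most that of any $q$ points.*

*Proof.* The sequence is $\kappa$-greedy for $\mu$. Let $I_+$ and $I_-$ be the $\mu$-integrals of the positive and negative parts of $f_O-f_{G_N}$. Theorem 8 gives $\kappa I_+\le I_-$. Hence $\int(f_O-f_{G_N})\,d\mu'\le\kappa I_+-I_-\le0$. ∎

The average regret *ratio* $\mathbb E[1-f_A/f_S]$ of Zeighami and Wong (2018) is the regret under $d\mu'=d\mu/f_S$. Suppose that $\mu$ is log-concave on $\Omega$ and that $S\subset\mathbb R^d_+$ is scaled so that each attribute has maximum 1. Then $1/d\le f_S\le1$. Greedy for this objective is therefore size-competitive with a factor polynomial in $d$, independent of $|S|$ and of the regret level.

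## Limits of the Guarantee

A single family of instances shows that the extra points are necessary and that reverse greedy has no comparable guarantee.

**Theorem 13** *For every $d\ge4$ there is a set $S\subset[0,1]^d$ with the following properties under uniform preferences on $\Omega$.*

*(a) Every permutation of $S$ has a prefix whose regret is positive and at least $d/(4\ln d)$ times the optimum for the same size.*

*(b) Reverse greedy must keep more than $d/(4\ln d)$ points to match the best single point.*

*Proof.* Let $\tau=2\ln d/(d(d-1))$, so that $\tau\le1/d$. The set $S$ consists of $d$ points with utilities $1-\alpha_i$ and one point $b$ with constant utility $1-\tau$. Let $A_j$ denote any $j$ of the first $d$ points.

The minimum of $j$ coordinates of $\alpha$ exceeds $x\in[0,1/j]$ with probability $(1-jx)^{d-1}$. Hence

$$\int f_{A_j}=1-\frac1{jd},\qquad\Delta(b\mid A_j)=\frac{(1-j\tau)^d}{jd},\qquad R(A_j)\ge\frac1{jd}-\frac1{d^2}.$$

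Since $R(\{b\})\le\tau$, we get for $1\le j\le d/4$

$$\frac{R(A_j)}{R(\{b\})}\ge\frac{(d-j)(d-1)}{2jd\ln d}>\frac d{4j\ln d}. \tag{17}$$

For $j\in\{d-1,d\}$ we have $(1-j\tau)^d\le d^{-2}$. This gives

$$R(A_d)\le d^{-4},\qquad R(A_{d-1}+b)\ge\frac1{(d-1)d^2}-\frac1{(d-1)d^3}=d^{-3}. \tag{18}$$

If a permutation starts with $b$, its prefix of length $d$ loses a factor of at least $d$ by (18). Otherwise (17) applies to its first point. This proves (a). By (18), reverse greedy deletes $b$ first, and (b) follows from (17). ∎

Some assumption on the distribution is needed as well. This is shown by a weighted form of the classical bad instance for greedy set cover (cf. Johnson 1974).

**Example 14** *Let $d=2h$ with $h\ge 2$, and arrange the coordinates in two rows and $h$ columns. Place one user at each vertex of $\Omega$, with weight proportional to $3^{-i}$ in column $i$. Let $S$ consist of the indicator vectors of the rows and the columns. The two rows together have regret zero. After columns $1,\dots,i-1$ have been chosen, column $i$ gains $2\cdot3^{-i}$, while a row gains less than $\frac32\cdot3^{-i}$. So greedy needs $d/2$ points to match the best two.*

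## Conclusions and Future Work

For linear utilities and log-concave preferences, one greedy order reaches every regret level with at most a constant multiple of the necessary number of points, in every dimension. Reverse greedy does not have this property, which is consistent with the experimental comparison by Storandt and Funke. Our constant is far too large to predict the numbers in those experiments, and its true value remains open. It is also open whether a similar theorem holds for average $k$-regret. There, utilities are capped at the $k$-th best value, and our concavity arguments no longer apply.
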